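\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.2cm]{geometry}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\RP{\mathbb{R}P^1}
\def\cR{{\cal R}}
\def\e{{\bf e}}
\def\sign{{\rm sign}\,}
\def\Sym{{\rm Sym}}
\def\bl{\rule[-1mm]{2.4mm}{2.4mm}}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Components of Stiefel Classes and\\ the Index Polytope of a Multiband Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiband extension of Zolotar\"ev's problem on rational approximation of the \emph{sign} function has local minima. They are separated by the Stiefel classes, which are known to be disconnected in general. We find the components of these classes. Two real rational functions of the same degree that meet a filter specification can be deformed into each other within it if and only if their integer transition indexes coincide. For strict tolerances, the index arrays occurring in a given degree are all the integer points of the proper parity in a convex polytope, and each component has the integral homology of a braid group. We also give an equiripple criterion for optimization with prescribed integer indexes.
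\end{abstract}

\section*{Introduction}
The synthesis of a multiband electrical filter starts from a specification: a collection $E$ of $m$ frequency bands and a tolerance. One looks for a real rational function of low degree which is close to zero on the passbands and close to infinity on the stopbands. Between the bands the function is free, and this freedom produces local optima. E.~Stiefel \cite{Sti} and R.A.-R.~Amer \cite{AS} restored uniqueness by fixing one sign for each band. In the projective setting of A.~Bogatyr\"ev \cite{B21} these signs turn into the parities of integer \emph{transition indexes} $\sigma=(\sigma_1,\dots,\sigma_m)$, which count the turns of the function around the projective line in the gaps of $E$.

Only the parities enter the main theorem of \cite{B21}. The integers serve there to show that a Stiefel class need not be connected. This suggests a question which does not seem to have been raised. \emph{Which filters of degree $n$ can be deformed into one another without violating the specification, and which integer arrays $\sigma$ occur?}

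We prove that the integer indexes are the only obstruction to a deformation. Moreover, the least degree of a function which meets the specification strictly and has indexes $\sigma$ is a convex function of $\sigma$:
$$
N(\sigma)=\max_{s\in\{\pm1\}^m}(c_s+s\cdot\sigma).
$$
The integers $c_s$ are computed from one function of least degree in each Stiefel class. So the components are labeled by the lattice points of a polytope, and we obtain a generating function for their number. The component with indexes $\sigma$ in degree $n$ has the homology of the braid group on $n-N(\sigma)$ strands. The same holds for the uniform approximation of any continuous function on finitely many segments or points.

This convexity cannot be obtained by averaging filters: a path between functions with different indexes either violates the specification or meets a cancellation of a zero and a pole. We count the components topologically and bound the number of index arrays from below algebraically. The two numbers coincide, and the polytope is a consequence of this equality.

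The last part of the paper returns to optimization. We extend the equiripple criterion of \cite{B21} from parities to integers. For filters we also determine $N(\sigma)-\min N$ within a range of length $m-1$, whatever the bands and the tolerance are, and show that this range cannot be reduced.

\section{Classes of multiband filters}
Let $E\ne\RP$ be a union of $m\ge1$ disjoint closed segments of the projective line, called \emph{bands}. A band may be a single point. We choose the coordinate $x$ so that $\infty\in E$. The complement of $E$ then consists of open intervals $T_1<\dots<T_m$ of the real axis, the \emph{transition bands}, with left and right endpoints $\partial^0T_j,\partial^1T_j\in E$.

\subsection{Three specifications}
A \emph{specification} is a pair of continuous functions $\phi^0,\phi^1:E\to\R$ with $0<\phi^1-\phi^0<\pi$. It assigns the arc $F(x):=\tan[\phi^0(x),\phi^1(x)]\subset\RP$ to each $x\in E$. A real rational function $R$ \emph{meets} the specification if $R(x)\in F(x)$ for all $x\in E$. It meets it \emph{strictly} if $R(x)$ always lies in the interior of $F(x)$. The constant $\infty$ counts as a function of degree zero.

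\subsubsection{Multiband filter}\label{filter}
The bands have positive length and are divided into passbands $E^+\ne\emptyset$ and stopbands $E^-\ne\emptyset$. For a tolerance $0<\theta<1$ we require $|R|\le\theta$ on $E^+$ and $|R|\ge1/\theta$ on $E^-$. Thus $\phi^{0,1}=\mp\arctan\theta$ on $E^+$ and $\phi^{0,1}=\pi/2\mp\arctan\theta$ on $E^-$. The setting of \cite{B21} reduces to this one by a projective transformation of the values.

\subsubsection{Uniform approximation}
For a continuous $f:E\to\R$ and $\mu>0$, the condition $\|R-f\|_{C(E)}\le\mu$ corresponds to $\phi^{0,1}=\arctan(f\mp\mu)$. The indexes defined below are then, up to sign, the Cauchy indexes of $R$ on the intervals $T_j$.

\subsubsection{One point}\label{point}
For $E=\{\infty\}$ the specification is just a base point condition on the space of all real rational functions.

\subsection{Transition indexes}
Let $R$ meet the specification. Its \emph{phase} is the continuous function $\phi_R$ on $E$ determined by $\tan\phi_R=R$ and $\phi^0\le\phi_R\le\phi^1$. Continue the phase from $\partial^0T_j$ along $T_j$ as a continuous branch of $\arctan R$. It arrives at the value $\phi_R(\partial^1T_j)+\pi\sigma_j(R)$, and this defines the integer \emph{transition index} $\sigma_j(R)$ of \cite{B21}.

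If $R=P/Q$ with real polynomials $P,Q$, and $H:=Q+iP$ has no real zeros, then
\be\label{index}
\pi\sigma_j(R)=\sum_{H(z)=0}\Delta_{T_j}\arg(x-z)+\phi_R(\partial^0T_j)-\phi_R(\partial^1T_j).
\ee
Here $\Delta_T$ is the increment along $T$, and zeros are counted with multiplicity. We call $R$ the \emph{fraction} of $H$ and write $\sigma(H):=\sigma(R)$. The sum of all the indexes is the number of zeros of $H$ above the real axis minus the number below it. Hence $(\deg R,\sigma(R))$ lies in the lattice
$$
\Lambda:=\{(n,\sigma)\in\Z\times\Z^m:\ \sigma_1+\dots+\sigma_m\equiv n\bmod2\}.
$$
Throughout, $|\sigma|:=\sum_j|\sigma_j|$, and $\e_1,\dots,\e_m$ is the standard basis of $\Z^m$.

\begin{dfn}
The class $\cR_n$ consists of the functions of exact degree $n$ meeting the specification, with the topology given by the coefficients. The open class $\cR_n^\circ$ consists of those meeting it strictly. Their subsets with a fixed array $\sigma\in\Z^m$ are $\cR_n(\sigma)$ and $\cR_n^\circ(\sigma)$. Fixing only $b=\sigma\bmod2$ gives a Stiefel class.
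\end{dfn}
By \eqref{index} the indexes are locally constant on $\cR_n$.

\subsection{Historical remarks}
The two band problem was solved by Zolotar\"ev \cite{Zol}. The classes go back to \cite{Sti,AS}. Bogatyr\"ev \cite[Lemma 2]{B21} observed that one Stiefel class can contain functions with different integer indexes, and gave a sufficient condition for a class to be empty in terms of $n$ and $b$ alone. The recent studies of three band filters \cite{B24,BG} also work with the parities.

The topology is classical in the case \ref{point}. R.~Brockett \cite{Br} showed that there are $n+1$ components, distinguished by the Cauchy index. G.~Segal \cite{Seg} described them in terms of pairs of coprime complex polynomials. Pairs of real polynomials without common real zeros, again with no band constraints, were studied by J.~Mostovoy \cite{Mos} and V.~Vassiliev \cite{Vas}. In these cases there is a single index and its range is evident.

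We borrow two tools from this circle of ideas. Lemma \ref{walls} uses Vassiliev's simplicial resolution of the resultant; a comparison of the resulting ranks with the number of index values also appears in \cite{Vas}. The computation of homology follows the inductive scheme of Arnold \cite{Arn} and Segal \cite{Seg}.

\section{Index polytope}
\subsection{Convex cones}
Let $S(x):=\{re^{i\phi}:\ r>0,\ \phi^0(x)<\phi<\phi^1(x)\}$, an open convex sector. For $b\in\Z_2^m$ and $x\in E\cap\R$ put $\chi_b(x):=\prod_{T_j>x}(-1)^{b_j}$. If $n\ge0$ and $n\equiv\sum b_j\bmod2$, we define
$$
K_n(b):=\{H=h_nx^n+\dots+h_0\in\C[x]:\ h_n\in S(\infty),\ \ \chi_b(x)H(x)\in S(x)\mbox{ for }x\in E\cap\R\}.
$$
For other pairs $(n,b)$ we put $K_n(b):=\emptyset$. The function $\chi_b(x)H(x)(1+x^2)^{-n/2}$, given the value $h_n$ at infinity, is continuous on the compact set $E$. So $K_n(b)$ is an open convex cone in $\C^{n+1}=\R^{2n+2}$.

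If $H\in K_n(b)$ has no real zeros, then its fraction meets the specification strictly and $\sigma(H)\equiv b\bmod2$. Let $U_n(\sigma)\subset K_n(\sigma\bmod2)$ be the open set of polynomials without real zeros and with indexes $\sigma$. Let $X_n(\sigma)\subset U_n(\sigma)$ be the subset where $P$ and $Q$ are coprime. Each function of $\cR_n^\circ(\sigma)$ is the fraction of exactly one ray in $X_n(\sigma)$, hence
$$
X_n(\sigma)\cong\cR_n^\circ(\sigma)\times(0,\infty).
$$
A polynomial in $U_n(\sigma)\setminus X_n(\sigma)$ has a factor $(x-z)(x-\bar z)$, and such polynomials form a semialgebraic set of codimension two. Therefore $X_n(\sigma)$ is dense in $U_n(\sigma)$, and the components of $U_n(\sigma)$, $X_n(\sigma)$ and $\cR_n^\circ(\sigma)$ correspond bijectively. Put
$$
\Gamma:=\{(n,\sigma)\in\Lambda:\ \cR_n^\circ(\sigma)\ne\emptyset\}=\{(n,\sigma)\in\Lambda:\ U_n(\sigma)\ne\emptyset\}.
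$$

\begin{lmm}\label{basic}
Let $G$ be a monic real polynomial of degree $d$ with no zeros on $E$ and with $a_j$ zeros in $T_j$.

1. $H\in K_n(b)$ if and only if $GH\in K_{n+d}(b+a)$.

2. Let $H_k\to GH$ with $\deg H_k=\deg GH$. Suppose that $H$ and all $H_k$ have no real zeros and that their fractions meet the specification. Then for large $k$ the difference $\sigma(H_k)-\sigma(H)$ is a sum of $|a|$ terms. A zero of $H_k$ close to a zero of $G$ in $T_j$ contributes $\e_j$ if it lies above the real axis, and $-\e_j$ if it lies below.

3. If $(n,\sigma)\in\Gamma$, $(n',\sigma')\in\Lambda$ and $n'-n\ge|\sigma'-\sigma|$, then $(n',\sigma')\in\Gamma$.

4. $\Gamma$ is not empty.
\end{lmm}
Proof. 1) The sign of $G$ on $E\cap\R$ is $\chi_a$.

2) Pass to the limit in \eqref{index}. The phases converge on $E$. The contributions of conjugate zeros of $G$ cancel. When $z$ tends to a point of $T_j$ from above or below, $\Delta_{T_l}\arg(x-z)$ tends to $\pm\pi$ for $l=j$ and to $0$ for $l\ne j$.

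3) Take $H\in U_n(\sigma)$ and $x_0\in T_j$. By 1), 2) and the openness of the cones, $(x-x_0\mp i\tau)H$ lies in $U_{n+1}(\sigma\pm\e_j)$ for small $\tau>0$. Now iterate.

4) Extend $(\phi^0+\phi^1)/2$ to a continuous function $\psi:\RP\to\R$. By the Weierstrass theorem for the circle, $e^{i\psi}$ is a uniform limit of functions $H(x)(1+x^2)^{-k}$ with $\deg H\le2k$. A close approximation gives $H\in K_{2k}(0)$ without real zeros. ~~\bl

\subsection{Components and their indexes}
By Lemma \ref{basic} the following least degrees are finite:
$$
N(\sigma):=\min\{n:\ (n,\sigma)\in\Gamma\},\qquad
N_b:=\min_{\sigma\equiv b\bmod2}N(\sigma),\qquad N_*:=\min_bN_b.
$$
A point $(n,\sigma)\in\Lambda$ belongs to $\Gamma$ exactly when $n\ge N(\sigma)$. Since a nonempty cone contains a polynomial with coprime $P,Q$,
\be\label{nonempty}
K_n(b)\ne\emptyset\iff n\in N_b+2\Z_{\ge0}.
\ee
For each $b\in\Z_2^m$ fix any integer array $\rho_b\equiv b\bmod2$ with $N(\rho_b)=N_b$, and put
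$$
c_s:=\min_b\,(N_b-s\cdot\rho_b),\qquad s\in\{\pm1\}^m.
$$
\begin{dfn}
The index polytope is $\Pi_n:=\{\sigma\in\R^m:\ s\cdot\sigma\le n-c_s\mbox{ for all }s\in\{\pm1\}^m\}$.
\end{dfn}

Let $Rat_k$ be the space of pairs of coprime monic complex polynomials of degree $k$. By \cite{CCMM} its integral homology is that of the braid group on $2k$ strands.

\begin{thrm}\label{main}
The following holds for every specification.

1. The components of $\cR_n^\circ$ are exactly the nonempty sets $\cR_n^\circ(\sigma)$. Their number $C_n$ satisfies
\be\label{series}
\sum_nC_nt^n=\frac{\sum_{b\in\Z_2^m}t^{N_b}}{(1-t^2)(1-t)^m}.
\ee

2. For all $\sigma\in\Z^m$,
\be\label{minmax}
N(\sigma)=\min_b\,(N_b+|\sigma-\rho_b|)=\max_s\,(c_s+s\cdot\sigma).
\ee
Thus the components of $\cR_n^\circ$ correspond bijectively to the integer points of $\Pi_n$ whose coordinate sum has the parity of $n$.

3. If $n=N(\sigma)+2k$ with $k\ge0$, there is a map $Rat_k\to\cR_n^\circ(\sigma)$ inducing an isomorphism of integral homology. In particular, the component of least degree with given indexes is acyclic.
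\end{thrm}

\begin{rmk}
Half of the numbers $N_b$ are even, and all lie between $N_*$ and $N_*+m$. So the numerator in \eqref{series} equals $(1+t)t^{N_*}h(t)$ with $\deg h<m$ and $h(1)=2^{m-1}$. It follows that for all $n\ge N_*$ the number $C_n$ is a polynomial in $n$ with leading term $2^{m-1}n^m/m!$. In the case \ref{point} we get $N(\sigma)=|\sigma|$ and Brockett's count $C_n=n+1$.
\end{rmk}

The proof needs two lemmas, one topological and one algebraic. Below, $H_c^*$ is sheaf cohomology with compact supports and integer coefficients. We use three standard facts about locally compact Hausdorff spaces \cite{Bre}.
\begin{itemize}
\item A closed subset $Z\subset Y$ gives an exact sequence $\dots\to H_c^q(Y\setminus Z)\to H_c^q(Y)\to H_c^q(Z)\to\dots$, natural for open inclusions.
\item A proper surjection whose fibers are simplices induces an isomorphism of $H_c^*$ (Vietoris--Begle).
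\item For an oriented $d$-manifold, $H_c^q\cong H_{d-q}$, naturally for open inclusions (Poincar\'e).
\end{itemize}

\begin{lmm}\label{walls}
Let $W$ be the set of polynomials in $K=K_n(b)$ which have a real zero. Every component of $K\setminus W$ is acyclic, and the number of components is
\be\label{count}
\sharp\{a\in\Z_{\ge0}^m:\ K_{n-|a|}(b+a)\ne\emptyset\}.
\ee
\end{lmm}
Proof. If $K$ is empty, then \eqref{count} is zero by Lemma \ref{basic}.1. Suppose $K\ne\emptyset$. Let $\cal P$ be the compact space of probability measures on $\RP$ with the weak topology. The set
$$
\tilde W:=\Big\{(H,\mu)\in K\times{\cal P}:\ \int|H(x)|(1+x^2)^{-n/2}d\mu(x)=0\Big\}
$$
is closed in $K\times\cal P$, so its projection to $K$ is proper. The image is $W$, and the fiber over $H$ is the simplex of measures carried by the real zeros of $H$. Hence $W$ is closed in $K$ and $H_c^*(W)\cong H_c^*(\tilde W)$.

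Filter $\tilde W$ by the closed subsets $\emptyset=\tilde W_0\subset\dots\subset\tilde W_n=\tilde W$, where in $\tilde W_k$ the support of $\mu$ has at most $k$ points. All real zeros of $H$ lie in transition bands. So $\tilde W_k\setminus\tilde W_{k-1}$ is a disjoint union of open pieces labeled by arrays $a\in\Z_{\ge0}^m$ with $|a|=k$. The coordinates on such a piece are:
\begin{itemize}
\item the atoms $x_1<\dots<x_k$ of $\mu$, of which $a_j$ lie in $T_j$;
\item their positive masses, with sum $1$;
\item the quotient $H/\prod_l(x-x_l)$, which ranges over $K_{n-k}(b+a)$ by Lemma \ref{basic}.1.
\end{itemize}
The last cone does not depend on the positions of the atoms. Therefore each nonempty piece is a product of three open convex sets, that is, an open cell of dimension
$$
k+(k-1)+2(n-k+1)=2n+1.
$$
This dimension is the same for all $k$. The exact sequences of the pairs $(\tilde W_k,\tilde W_{k-1})$ show that $H_c^q(W)=0$ for $q\ne2n+1$, and that $H_c^{2n+1}(W)$ is free with one generator for each $a\ne0$ counted in \eqref{count}.

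The cone $K$ is an open cell of dimension $2n+2$. By the exact sequence of $(K,W)$, the group $H_c^q(K\setminus W)$ vanishes for $q\ne2n+2$ and has rank \eqref{count} for $q=2n+2$. It remains to apply Poincar\'e duality. ~~\bl

\begin{rmk}
In particular, a nonempty open Stiefel class with data $(n,b)$ is connected exactly when $N_{b+\e_j}>n$ for all $j$.
\end{rmk}

In the ring of Laurent polynomials in $t,z_1,\dots,z_m$ consider the elements
$$
w:=t^2,\qquad y_j:=t(z_j+z_j^{-1}),\qquad g_b:=t^{N_b}z^{\rho_b}.
$$

\begin{lmm}\label{indep}
The products $w^ly^ag_b$, where $l\ge0$, $a\in\Z_{\ge0}^m$ and $b\in\Z_2^m$, are linearly independent over $\C$.
\end{lmm}
Proof. It suffices to consider a relation which is homogeneous in $t$. In such a relation $l$ is determined by $a$ and $b$. So a nontrivial relation gives, at $t=1$,
$$
\sum_bf_b(\eta_1,\dots,\eta_m)z^{\rho_b}=0,\qquad\eta_j:=z_j+z_j^{-1},
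$$
with polynomials $f_b$ not all zero. Let $d$ be the lowest degree of a monomial occurring in any of them, and let $f_b^d$ be the homogeneous part of $f_b$ of degree $d$.

For each $s\in\{\pm1\}^m$ the functions $\eta_j$ vanish at the point $z=is$ and are local coordinates there. The terms of order $d$ in the Taylor expansion at this point give
$$
\sum_b\gamma_bf_b^d(\eta)\,s_1^{b_1}\cdots s_m^{b_m}=0,
$$
where $\gamma_b\ne0$ is the value of $z^{\rho_b}$ at $(i,\dots,i)$. The characters $s\mapsto s_1^{b_1}\cdots s_m^{b_m}$ of the group $\{\pm1\}^m$ are linearly independent. Hence all $f_b^d$ vanish, contrary to the choice of $d$. ~~\bl

\section{Main theorem proof}
{\bf 1. Components.}
Let $M$ be the linear span of the monomials $t^nz^\sigma$ with $(n,\sigma)\in\Gamma$, and let $M_n$ be its part of degree $n$ in $t$. By Lemma \ref{basic}.3, $M$ is closed under multiplication by $tz_j^{\pm1}$. So it is a module over $B:=\C[w,y_1,\dots,y_m]$, and it contains all the products $w^ly^ag_b$.

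Sum \eqref{count} over $b$, rename $b+a$ as $b$, and use \eqref{nonempty}. This gives
$$
C_n=\sharp\{(l,a,b):\ 2l+|a|+N_b=n\},
$$
which is \eqref{series}. It is also the number of products $w^ly^ag_b$ lying in $M_n$, so $C_n\le\dim M_n$ by Lemma \ref{indep}.

On the other hand, $\dim M_n$ is the number of index arrays occurring in $\cR_n^\circ$. The indexes are constant on components, so $\dim M_n\le C_n$. Thus equality holds, and each array belongs to just one component. This proves the first statement and two more facts:
\begin{itemize}
\item[(a)] each nonempty $U_n(\sigma)$ is a single component in Lemma \ref{walls}, hence is acyclic;
\item[(b)] $B$ is a polynomial ring in $m+1$ variables, and $M$ is a free $B$-module with basis $\{g_b\}$.
\end{itemize}

{\bf 2. Polytope.}
By (b) every monomial $t^nz^\sigma\in M$ occurs in some product $w^ly^ag_b$, and then $n\ge N_b+|\sigma-\rho_b|$. Together with Lemma \ref{basic}.3 this gives the first equality in \eqref{minmax}. Since $|\sigma-\rho_b|\ge s\cdot(\sigma-\rho_b)$, it also gives $N(\sigma)\ge c_s+s\cdot\sigma$ for every $s$.

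The converse is an instance of the fact that a maximal Cohen--Macaulay module of rank one over a normal semigroup ring is divisorial, see \cite{BrG}. We give a direct argument. Let $(n,\sigma)\in\Lambda$ satisfy $n\ge c_s+s\cdot\sigma$ for all $s$. We must show that $f:=t^nz^\sigma$ lies in $M$.

Fix an integer $p\ge\max_b|\sigma-\rho_b|$. Given $s$, choose $b$ with $c_s=N_b-s\cdot\rho_b$. Each coordinate of $\sigma+ps-\rho_b$ is zero or has the sign of the corresponding coordinate of $s$. Hence
$$
|\sigma+ps-\rho_b|=s\cdot(\sigma-\rho_b)+mp\le n+mp-N_b.
$$
By Lemma \ref{basic}.3 we get $(n+mp,\sigma+ps)\in\Gamma$, that is,
$$
f\prod_j(tz_j^{s_j})^p\in M\qquad\mbox{for every }s\in\{\pm1\}^m.
$$
Expand $Y:=(y_1\cdots y_m)^{2p}$ into products of the elements $tz_j^{\pm1}$. For each $j$, a term of the expansion contains $tz_j$ or $tz_j^{-1}$ at least $p$ times. Therefore $Yf\in M$. Also $w^lf\in M$ once $n+2l\ge N(\sigma)$.

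Write $Yf=\sum\alpha_bg_b$ and $w^lf=\sum\beta_bg_b$ with $\alpha_b,\beta_b\in B$. Freeness gives $w^l\alpha_b=Y\beta_b$. As $w^l$ and $Y$ are coprime in $B$, each $\beta_b$ is divisible by $w^l$, and so $f\in M$. All the $c_s$ are even, so this applies to $n=\max_s(c_s+s\cdot\sigma)$ and completes the proof of \eqref{minmax}.

{\bf 3. Homology.}
Put $N:=N(\sigma)$, $U^l:=U_{N+2l}(\sigma)$ and $X^l:=X_{N+2l}(\sigma)$. Take $H_0\in X^0$ and a point $z_0$ of the upper half-plane $\mathbb H$ with $H_0(z_0)H_0(\bar z_0)\ne0$. Choose an open ball $O\subset X^0$ around $H_0$ and an open disc $D\subset\mathbb H$ around $z_0$ so that no polynomial of $O$ vanishes in $D$ or in its mirror image. Let $V^l$ be the set of products
$$
H(x)\prod_{r=1}^l(x-\xi_r)(x-\bar\zeta_r),\qquad H\in O,\quad\xi_r,\zeta_r\in D.
$$
It is an open set, homeomorphic to the cell $O\times\Sym^lD\times\Sym^lD$. The polynomial $H_0(x)(x-z_0)^l(x-\bar z_0)^l$ lies in $U^l$. So after shrinking $O$ and $D$ we have $V^l\subset U^l$ for all $l\le k$.

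A product lies in $X^l$ exactly when the divisors $\xi$ and $\zeta$ are disjoint. Since $D$ is homeomorphic to $\C$, we have $V^l\cap X^l\cong O\times Rat_l$. By Poincar\'e duality it remains to prove that the open inclusion $V^l\cap X^l\subset X^l$ induces an isomorphism of $H_c^*$. We use induction on $l\ge0$.

Let $Z_r$ be the closed subset of $U^l$ where $\deg\gcd(P,Q)\ge2r$. The monic common divisor has no real zeros, and it varies continuously as long as its degree is constant. Dividing by it, we obtain
$$
Z_r\setminus Z_{r+1}\cong\Sym^r\mathbb H\times X^{l-r},\qquad
V^l\cap(Z_r\setminus Z_{r+1})\cong\Sym^rD\times(V^{l-r}\cap X^{l-r}).
$$
By the minimality of $N$, the set $Z_{l+1}$ is empty. For $1\le r\le l$ the inclusion of the second displayed space into the first induces an isomorphism of $H_c^*$, by the induction hypothesis and the K\"unneth formula. The five lemma, applied for $r=l,\dots,1$, gives the same for $V^l\cap Z_1\subset Z_1$.

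The inclusion $V^l\subset U^l$ also induces an isomorphism, because both manifolds are acyclic by (a). A last application of the five lemma gives the claim for $X^l=U^l\setminus Z_1$. ~~\bl

\section{Extremal problem with integer indexes}
\subsection{Equiripple property}
An optimizer may have degree less than $n$, so we enlarge the classes.
\begin{dfn}
For $(n,\sigma)\in\Lambda$ the limit class $\overline\cR_n(\sigma)$ consists of the functions $R$ which meet the specification and satisfy $\deg R+|\sigma-\sigma(R)|\le n$.
\end{dfn}

A point $e\in E$ is \emph{extremal of parity} $\epsilon\in\{0,1\}$ for $R$ if $\phi_R(e)=\phi^\epsilon(e)$. A \emph{marking} is a function $\epsilon:E\to\{0,1\}$ which equals the parity at every extremal point and is locally constant except for a finite number $J(\epsilon)$ of jumps. The jumps must lie at non-extremal interior points of the bands. Markings exist because the extremal points of the two parities form disjoint compact sets.

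\begin{dfn}
The alternation number of $R$ relative to $\sigma$ is the minimum over all markings
\be\label{altdef}
Alt(R,\sigma):=\min_\epsilon\Big(J(\epsilon)+\sum_{j=1}^m\big|\sigma_j-\sigma_j(R)+\epsilon(\partial^0T_j)-\epsilon(\partial^1T_j)\big|\Big).
\ee
\end{dfn}
For $\sigma=\sigma(R)$ this is the number of cyclic alternation points of \cite{B21}. A marking changes its value an even number of times around the circle. Hence for $(n,\sigma)\in\Lambda$ and $\sigma'\in\Z^m$,
\be\label{lip}
Alt(R,\sigma)\equiv n+\deg R\bmod2,\qquad |Alt(R,\sigma)-Alt(R,\sigma')|\le|\sigma-\sigma'|.
\ee

\begin{thrm}\label{ripple}
For any specification and any $R\in\overline\cR_n(\sigma)$ the following are equivalent:

(i) the open class $\cR_n^\circ(\sigma)$ is empty;

(ii) $Alt(R,\sigma)\ge n+2+\deg R$;

(iii) $R$ is the only element of $\overline\cR_n(\sigma)$.
\end{thrm}
Proof. As in \cite{B21}, we count coincidence points and construct a perturbation. The count now uses total variation in place of parity, and the perturbation has to control the side to which each real zero moves. The implication (iii)$\Rightarrow$(i) is clear, since a nonempty open class is infinite. Put $r:=\deg R$, and let $R=P/Q$ be irreducible, $H=Q+iP$.

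{\bf Sufficiency: (ii)$\Rightarrow$(iii).} Let $R'=P'/Q'$ be another irreducible fraction in the limit class. We claim that
\be\label{coinc}
Alt(R,\sigma(R'))\le r+\deg R'.
\ee
By \eqref{lip} this gives $Alt(R,\sigma)\le r+n$, contrary to (ii).

Let $\psi$ be a continuous branch of $(\arctan R'-\arctan R)/\pi$ on the universal cover of $\RP$. It takes integer values exactly at the real zeros of $P'Q-PQ'$, a nonzero binary form of degree $r+\deg R'$. Away from these zeros put $\nu:=\lceil\psi\rceil$. This function changes by one across a zero of odd multiplicity and keeps its value across a zero of even multiplicity.

On each band $\psi=k+(\phi_{R'}-\phi_R)/\pi$ with an integer $k$, which increases by $\sigma_j(R')-\sigma_j(R)$ across $T_j$. So $\epsilon:=k+1-\nu$ equals $1$ where $\phi_{R'}<\phi_R$ and $0$ where $\phi_{R'}>\phi_R$. It agrees with the parity at every extremal point where $R\ne R'$.

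If $R(e)=R'(e)$ at a point $e\in E$, both one-sided values of $\nu$ lie in $\{k,k+1\}$. In a small neighborhood of $e$ redefine $\nu$ as one of these two constants, choosing the one that gives the correct parity if $e$ is extremal. A side on which $\nu$ is altered has no extremal points close to $e$, so $\epsilon$ becomes a marking. The variation of $\nu$ near $e$ is now $1$ for odd multiplicity and at most $2$ for even multiplicity.

Thus the variation of $\nu$ over one period is at most $r+\deg R'$. It equals $J(\epsilon)$ on the bands, and on $T_j$ it is at least the $j$-th term of the sum in \eqref{altdef} for $\sigma=\sigma(R')$. This proves \eqref{coinc}.

{\bf Necessity: (i)$\Rightarrow$(ii).} Suppose (ii) fails. By \eqref{lip}, $n+r-Alt(R,\sigma)$ is even and nonnegative. Take a minimizing marking $\epsilon$ with no jump at $\infty$, and put $\delta:=\sigma-\sigma(R)$. Since $n-r-|\delta|$ is even and nonnegative, there is a monic real polynomial $G$ of degree $n-r$ with $|\delta_j|$ simple zeros in $T_j$ and no other real zeros.

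We look for a real polynomial $L$ of degree $n+r$ such that $u:=L/(G\cdot(P^2+Q^2))$ has the following signs:
\begin{itemize}
\item $(-1)^\epsilon$ on $E$, away from the jumps;
\item $\sign\delta_j$ just to the left of each zero of $G$ in $T_j$, and the opposite sign just to the right.
\end{itemize}
This requires one zero at each jump. Let $\epsilon_0,\epsilon_1$ be the values of $\epsilon$ at $\partial^0T_j,\partial^1T_j$. Counting before, between and after the poles, the number of zeros required in $T_j$ is
$$
\epsilon_0+(\delta_j-1)+(1-\epsilon_1)\quad\mbox{if }\delta_j>0,\qquad
(1-\epsilon_0)+(|\delta_j|-1)+\epsilon_1\quad\mbox{if }\delta_j<0,
$$
and $|\epsilon_0-\epsilon_1|$ if $\delta_j=0$. In each case it equals $|\delta_j+\epsilon_0-\epsilon_1|$. So we need $Alt(R,\sigma)$ simple zeros in all. The product of the corresponding linear factors and a power of $1+x^2$, taken with a suitable sign, is the required $L$.

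The real linear map $h=q+ip\mapsto pQ-qP$ sends complex polynomials of degree $\le n$ to real polynomials of degree $\le n+r$. Its kernel consists of the products of $H$ with real polynomials and has dimension $n-r+1$. So the map is onto. Let $h$ be a preimage of $L$, and put
$$
H_\tau:=GH+\tau h=GH(1+\tau v),\qquad v:=h/(GH).
$$
The function $v$ is bounded on $E$, and ${\rm Im}\,v=u$ on the real axis. So the phase on $E$ changes by $\tau u+O(\tau^2)$ uniformly. At each extremal point it moves inwards, and by compactness the fraction of $H_\tau$ meets the specification strictly for small $\tau>0$.

A zero $x_0\in T_j$ of $G$ moves to $x_0-\tau\,{\rm Res}_{x_0}v+O(\tau^2)$. The imaginary part of this point has the sign of $-{\rm Res}_{x_0}u$, which is $\sign\delta_j$. By Lemma \ref{basic}.2, $\sigma(H_\tau)=\sigma(R)+\delta=\sigma$. Thus one of $\pm H_\tau$ lies in $U_n(\sigma)$, and (i) fails. ~~\bl

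\medskip
We can now describe the components of the classes with non-strict inequalities, which are the ones used in \cite{B21}.

\begin{crl}
The components of $\cR_n$ are exactly the nonempty sets $\cR_n(\sigma)$, and they are path connected.
\end{crl}
Proof. If $\cR_n^\circ(\sigma)$ is empty, then $\cR_n(\sigma)$ has at most one point by Theorem \ref{ripple}. Otherwise fix $H_0\in X_n(\sigma)$. Any $R\in\cR_n(\sigma)$ is the fraction of a polynomial $H$ satisfying the conditions of $K_n(\sigma\bmod2)$ with closed sectors. Then $H+\tau H_0\in X_n(\sigma)$ for small $\tau>0$. This joins $R$ to the connected manifold $\cR_n^\circ(\sigma)$. ~~\bl

\subsection{Filter problem}
From now on we consider the specification \ref{filter}. For $(n,\sigma)\in\Lambda$ let $\theta(n,\sigma)$ be the infimum of the tolerances for which $\cR_n^\circ(\sigma)\ne\emptyset$, or $1$ if there are none. The optimal tolerance in a Stiefel class is the least of these numbers over $\sigma\equiv b\bmod2$.

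It is convenient to center the indexes. Put $\hat\sigma_j:=\sigma_j+\frac12$ if $T_j$ leads from a passband to a stopband, $\hat\sigma_j:=\sigma_j-\frac12$ if it leads from a stopband to a passband, and $\hat\sigma_j:=\sigma_j$ otherwise. At each end of $T_j$ a continuous branch of $\arctan R$ is within less than $\pi/4$ of a multiple of $\pi/2$, and these two multiples differ by $\pi\hat\sigma_j$. In particular $\hat\sigma(-R)=-\hat\sigma(R)$.

\begin{thrm}\label{filt}
For the filter specification the following holds.

1. If $\theta(n,\sigma)<1$, then $\theta(n,\sigma)>0$ and the limit class for this tolerance contains a unique function. This is the only tolerance for which an element of $\overline\cR_n(\sigma)$ satisfies condition (ii) of Theorem \ref{ripple}.

2. If $(n,\sigma)\in\Lambda$ lies in the convex hull of finitely many points $(n_k,\sigma^k)\in\Lambda$, then
$$
\theta(n,\sigma)\le\max_k\theta(n_k,\sigma^k).
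$$

3. For every tolerance and every $\sigma\in\Z^m$,
\be\label{bounds}
N_*+|\hat\sigma|-(m-1)\le N(\sigma)\le N_*+|\hat\sigma|.
\ee
For each $m\ge2$ there is a specification for which each of the two bounds is attained.
\end{thrm}
Proof. 1) Take functions $R_k$ of degree $n$ with indexes $\sigma$ whose tolerances decrease to $\theta^*:=\theta(n,\sigma)$. Regard their polynomials $H_k$ as binary forms of unit norm. A subsequence converges to $GH\ne0$, where $G$ is a real form and $H$ has coprime real and imaginary parts. Let $R$ be the fraction of $H$.

We have $R_k\to R$ away from the zeros of $G$. Since the bands have positive length, $|R|\le\theta^*$ on $E^+$ and $|1/R|\le\theta^*$ on $E^-$. This forces $\theta^*>0$. Choose a point with $G\ne0$ in each band, and move one of them to $\infty$ by an orientation preserving projective map. Shrinking the bands to these points changes no index, so Lemma \ref{basic}.2 gives $|\sigma-\sigma(R)|\le\deg G=n-\deg R$.

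Thus $R$ lies in the limit class for $\theta^*$. The open class for $\theta^*$ is empty, since any element of it would meet a smaller tolerance strictly. Theorem \ref{ripple} gives uniqueness and (ii). Conversely, if the limit class for $\theta$ is nonempty, then $\theta^*\le\theta$ by Lemma \ref{basic}.3 applied to larger tolerances. If (ii) holds too, the open class for $\theta$ is empty and $\theta^*\ge\theta$.

2) For each tolerance, \eqref{minmax} shows that $\Gamma$ is the intersection of $\Lambda$ with a convex set.

3) Rewrite \eqref{minmax} as $N(\sigma)=\max_s(\hat c_s+s\cdot\hat\sigma)$. If $R\in\cR_{N_*}^\circ$, then also $-R\in\cR_{N_*}^\circ$, so $\hat c_s\pm s\cdot\hat\sigma(R)\le N_*$ for both signs. Hence $\hat c_s\le N_*$, which gives the upper bound.

For the lower bound put $n:=N(\sigma)$. Let $R$ be the optimizer from 1), of degree $r$. Its tolerance is smaller than the given one, so $r\ge N_*$. By (ii) and \eqref{lip},
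$$
Alt(R,\sigma(R))\ge n+2+r-|\sigma-\sigma(R)|\ge2r+2.
$$
Hence every marking has at least $2r+2-m$ jumps. One marking is obtained by putting $\epsilon=1$ where $R>0$ on $E^+$ and where $R<0$ on $E^-$, and its jumps are zeros or poles of $R$. So at most $m-2$ of the $2r$ zeros and poles lie in the transition bands.

On $T_j$ the branch of $\arctan R$ crosses at least $2|\hat\sigma_j(R)|-1$ multiples of $\pi/2$, and each crossing is a zero or a pole. Summing over $j$ gives $|\hat\sigma(R)|\le m-1$. Therefore
$$
n\ge r+|\sigma-\sigma(R)|\ge N_*+|\hat\sigma|-(m-1).
$$
Sharpness is shown in Section \ref{ex}. ~~\bl

\begin{rmk}
Suppose $2p$ of the transition bands separate a passband from a stopband. We may prescribe $\hat\sigma_j=\pm\frac12$ on these at will, and $\hat\sigma_j=0$ on all the others. By \eqref{bounds} this costs at most $p$ in the degree, however large $m$ is.
\end{rmk}

\subsection{Examples}\label{ex}
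For two bands the map $R\mapsto-R$ reverses both binary indexes. So the four numbers $N_b$ are $N_*,N_*,N_*+1,N_*+1$. By \eqref{series} the open class in Zolotar\"ev's problem has $(n-N_*+1)(n-N_*+2)$ components for $n\ge N_*$.

For any $m\ge2$ take the stopband $|x|\ge m$ and short passbands around the points $1,\dots,m-1$. On polynomials of degree $\le m-2$, the maximum of the modulus over these points and its maximum over $[m,m+1]$ are equivalent norms. The specification gives $\|P\|\le\theta\|Q\|$ in the first norm and $\|Q\|\le\theta\|P\|$ in the second. So for small $\theta$ we have $N_*\ge m-1$, regardless of the lengths of the passbands. Fix such a $\theta$ and consider the $2^{m-1}$ functions
$$
R(x)=\pm A\,\frac{\prod_{k=1}^{m-1}(x-k)}{\prod_{k\in I}(x-k-\frac12)},\qquad I\subseteq\{1,\dots,m-2\}.
$$
If we first take $A$ large and then the passbands short, they all meet the specification strictly. Thus $N_*=m-1$.

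The signs $d_k:=\sign\frac{dR}{dx}(k)$ take all possible values, because $d_{k+1}=d_k$ exactly when $k\in I$. Following the phase from one zero to the next, we find
$$
\hat\sigma(R)=\frac12\sum_{k=1}^{m-1}d_k(\e_k+\e_{k+1}).
$$
These points are the vertices of an $(m-1)$-dimensional parallelepiped, and no two of them differ by a vector of $2\Z^m$. So $N_b=m-1$ for one half of the arrays $b$, and $N_b=m$ for the other half. In the second half we may take $\rho_b=\rho_{b+\e_1}+\e_1$. By Theorem \ref{main}, $N(\sigma)-N_*$ is the $\ell_1$-distance from $\hat\sigma$ to the set of vertices, and
$$
C_n=2^{m-1}\binom{n+1}{m}.
$$
The vertex $(\frac12,1,\dots,1,\frac12)$ attains the lower bound in \eqref{bounds}. All the vertices are orthogonal to $(1,-1,1,\dots)$, so any $\hat\sigma$ with alternating signs attains the upper bound.

\section{Conclusion}
The integer transition indexes classify the components of the Stiefel classes. For a strict specification they also put all the classes, in all degrees, into one convex polyhedron, which is determined by $2^m$ functions of least degree. The equiripple principle and the uniqueness of the optimal filter remain valid when the integers are prescribed in place of their parities.

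Two questions are left open. We have computed only the homology of the components and do not know whether the map $Rat_k\to\cR_n^\circ(\sigma)$ is always a homotopy equivalence. Also, by \eqref{bounds} only finitely many families of index polytopes, up to a shift of $n$, occur for filters with $m$ bands, and we do not know which ones do.

\begin{thebibliography}{99}
\bibitem{AS} R.A.-R.~Amer, H.R.~Schwarz, Contributions to the approximation problem of electrical filters, Mitt. Inst. Angew. Math., No.~9, Birkh\"auser, Basel, 1964.
\bibitem{Arn} V.I.~Arnold, On some topological invariants of algebraic functions, Trans. Moscow Math. Soc. 21 (1970), 30--52.
\bibitem{B21} A.B.~Bogatyr\"ev, Projective view at optimization problem for multiband filter, Proc. Amer. Math. Soc. 149 (2021), 3021--3035; arXiv:1912.00197.
\bibitem{B24} A.B.~Bogatyr\"ev, Stiefel filters, Trans. Moscow Math. Soc. 85 (2024); arXiv:2411.04146.
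\bibitem{BG} A.~Bogatyr\"ev, T.~Garaev, Calculation of Stiefel fractions via Riemann thetas, arXiv:2611.17372.
\bibitem{Bre} G.E.~Bredon, Sheaf Theory, 2nd ed., Springer, 1997.
\bibitem{Br} R.W.~Brockett, Some geometric questions in the theory of linear systems, IEEE Trans. Automat. Control 21 (1976), 449--455.
\bibitem{BrG} W.~Bruns, J.~Gubeladze, Polytopes, Rings, and $K$-Theory, Springer, 2009.
\bibitem{CCMM} F.R.~Cohen, R.L.~Cohen, B.M.~Mann, R.J.~Milgram, The topology of rational functions and divisors of surfaces, Acta Math. 166 (1991), 163--221.
\bibitem{Mos} J.~Mostovoy, Spaces of rational loops on a real projective space, Trans. Amer. Math. Soc. 353 (2001); arXiv:math/9810012.
\bibitem{Seg} G.~Segal, The topology of spaces of rational functions, Acta Math. 143 (1979), 39--72.
\bibitem{Sti} E.~Stiefel, Le probl\`eme d'approximation dans la th\'eorie des filtres \'electriques, Colloque sur l'analyse num\'erique \`a Mons, 1961, 81--87.
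\bibitem{Vas} V.A.~Vassiliev, Homology of spaces of non-resultant polynomial systems in $\R^2$ and $\C^2$, arXiv:1409.6005.
\bibitem{Zol} E.I.~Zolotar\"ev, Application of elliptic functions to questions on functions deviating least and most from zero, Zap. Imp. Akad. Nauk St.~Petersburg 30:5 (1877), 1--71.
\end{thebibliography}

\end{document}
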